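# Revisiting the Regret of HOPE in High-Dimensional Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

HOPE is an explore-then-commit algorithm for high-dimensional linear contextual bandits, built on a pointwise reward estimator. The main theorem of Zhao, Chen and Zheng (2025) bounds its regret through the effective rank of the contexts, a second spectral quantity and the error of an initial estimator. This work shows that the theorem is false as stated, so it has no proof at full strength. On instances satisfying all its assumptions, it promises regret $\tilde O(T^{2/3})$ although every policy has linear worst-case regret. We then prove a corrected bound of the same form for the same algorithm. The proof is short and self-contained, and rests on two elementary facts about projection onto a polyhedron. For sparse parameters and isotropic contexts, it recovers the advertised rate $K^{1/3}s_0^{1/3}T^{2/3}$ with a single logarithmic factor.

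## 1 Introduction

When the context dimension exceeds the horizon, a linear contextual bandit can be learned only under additional structure. Two common choices are sparse model parameters (Hao et al., 2020; Li et al., 2022) and rapidly decaying covariance eigenvalues (Komiyama and Imaizumi, 2023). Zhao, Chen and Zheng (2025), hereafter ZCZ, proposed HOPE to handle both, using the pointwise estimator (PWE) of Zhao, Zhou and Liu (2024).

Their general guarantee is derived through five lemmas. The central steps compare two nuisance bases in an $\ell_1$ matrix norm, and are referred to the analysis of Zhao, Zhou and Liu. A direct proof would be desirable. The stated guarantee cannot be proved, however, and our positive result is a correction of it. The contributions are as follows.

- ***Counterexample.*** Theorem 1 of ZCZ is false (Thm. 1). The obstruction applies to every policy, so it does not depend on how HOPE is implemented or tuned. A second example shows that HOPE can have linear regret even when its initial estimator is exact (Prop. 1).
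- ***Theory.*** The regret formula becomes true when its leading parameter is expressed through the rank and conditioning of the covariance on the selected support (Thm. 2). Remark 2 gives conditions under which the original parameter can be kept.
- ***Simplicity.*** The PWE program is reduced to one monotone function of one real variable. The proof never inverts the nuisance basis, needs no sparsity of the transformed nuisance vector, and uses no earlier result about PWE.

## 2 Problem Formulation

We follow ZCZ, with $K\ge2$ arms and $T$ rounds.

**Contexts.** In round $t$, arm $i$ has a context $x_t^{(i)}\sim\mathcal N(0,\Sigma^{(i)})$ in $\mathbb R^p$. Rounds are independent. Contexts within a round may be dependent.

**Rewards.** Playing arm $i$ yields $\mu_t^{(i)}+\varepsilon(t)$, where $\mu_t^{(i)}=\langle x_t^{(i)},\theta^{(i)}\rangle$ and $\|\theta^{(i)}\|\le\theta_{\max}$. The noise variables are centered and independent of each other and of the contexts. The support of $\theta^{(i)}$ is $\mathcal S_0^{(i)}$, and $s_0=\max_i|\mathcal S_0^{(i)}|$.

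**The Design Objective.** A policy that plays $i(t)$ in round $t$ has regret
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_t^{(i)}-\mu_t^{(i(t))}\Big).$$

## 3 The Pointwise Estimator and the HOPE Algorithm

HOPE plays the arms in turn for $T_0=2NK\le T$ rounds, where $N\ge2$. Afterwards it plays an arm with the largest PWE estimate $\hat\mu_t^{(i)}$. We describe this estimate for one arm and one round, dropping both indices.

### 3.1 Transforming the Linear Model

The first $N$ samples of the arm give a support estimate $\mathcal S_1$ and an initial estimator $\hat\theta$ supported on it. All vectors are restricted to $\mathcal S_1$. Let $(X,y)$ be the other $N$ samples and $x$ the current context. Put
$$Q=I-\frac{xx^\top}{\|x\|^2},\qquad z=\frac{Xx}{\|Xx\|},\qquad \alpha=\frac{\|Xx\|}{\sqrt N\|x\|^2}\,\mu,\qquad \zeta=\frac{XQ\theta}{\sqrt N},\qquad \hat\zeta=\frac{XQ\hat\theta}{\sqrt N}.$$
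With $\bar y=y/\sqrt N$ and the rescaled noise vector $e=\varepsilon/\sqrt N$, the model reads
$$\bar y=\alpha z+\zeta+e.$$

### 3.2 The Overall PWE Procedure

Let $u_1,\dots,u_N$ be an orthonormal eigenbasis of $XQX^\top$. Let $v=\hat\zeta/\|\hat\zeta\|$, with $v=0$ if $\hat\zeta=0$. The matrix $\Gamma$ is $[u_1,\dots,u_N]$ with column $m$ replaced by $v$, where $m$ maximizes $|u_j^\top z|$ over $j$. PWE computes
$$(\hat\alpha,\hat\xi)\in\arg\min_{\alpha',\xi}\ \|\bar y-\alpha'z-\Gamma\xi\|^2+\lambda\big(|\alpha'|+\|\xi\|_1\big),\qquad \hat\mu=\hat\alpha\,\frac{\sqrt N\|x\|^2}{\|Xx\|}.\tag{1}$$

**Remark 1 (Conventions).** Write $L=\log(NK)$. All results except Thm. 1 use the following conventions.

1. The noise is $\sigma$-sub-Gaussian. ZCZ specify only its variance.
2. The penalty is $\lambda=A\sigma\sqrt{L/N}$ for a constant $A\ge8$. This has the order prescribed by ZCZ when $K$ is at most polynomial in $N$.
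3. The initial estimator uses the first half of the data, as in their Algorithm 1. Their Sec. 4.1 mentions the second half instead.
4. The eigenbasis is computed from $XQ$ alone. This matters only for repeated eigenvalues.

Ties, including ties among minimizers of (1), may be broken arbitrarily.

## 4 Theoretical Analysis

We first list the assumptions of ZCZ. Each is imposed on every arm.

**Assumption 1.** (A) $\theta^{(i)\top}\Sigma^{(i)}\theta^{(i)}\in[c_1,c_2]$; (B) $\|\Sigma^{(i)}\|_2\le c_3p/\log T$; (C) $\|\Sigma^{(i)}\|_F/\|\Sigma^{(i)}\|_2>c_4\log T$.

**Assumption 2.** $|\hat\theta^{(i)\top}\Sigma^{(i)}\hat\theta^{(i)}-\theta^{(i)\top}\Sigma^{(i)}\theta^{(i)}|\le c_1/2$.

**Assumption 3.** $\mathcal S_0^{(i)}\subseteq\mathcal S_1^{(i)}$ and $|\mathcal S_1^{(i)}|\le C_1|\mathcal S_0^{(i)}|$.

Below, $c$ and $C$ are positive constants depending only on $c_1,c_2,C_1,\sigma$ and $A$. The *selected block* $\Sigma_i$ is the principal submatrix of $\Sigma^{(i)}$ indexed by $\mathcal S_1^{(i)}$.

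### 4.1 The Previously Stated Guarantee

ZCZ (Sec. 6.3 and App. D.2) define $G=\max_i\tilde H_iM_id_i$, where
$$M_i=\frac{\operatorname{tr}\Sigma_i}{\|\Sigma_i\|_F},\qquad d_i=\big\|(\Sigma^{(i)})^{1/2}(\hat\theta^{(i)}-\theta^{(i)})\big\|,\qquad \tilde H_i=\min_{k\in[N]}\Bigg\{\sqrt k+\sqrt{\frac{(N-k)N\,\tilde\lambda_{k-1}}{p\,\lambda^+_{\min}}}\Bigg\}.$$
Here $\tilde\lambda_k=(p-k-1)^{-1}\sum_{j>k}\lambda_j(\Sigma^{(i)})$, with eigenvalues in decreasing order, and $\lambda^+_{\min}$ is the least positive eigenvalue of $\Sigma^{(i)}$. The choice $k=1$ gives
$$\tilde H_i\le1+N\sqrt{\frac{\operatorname{tr}\Sigma^{(i)}}{p(p-1)\lambda^+_{\min}}}.\tag{2}$$

Theorem 1 of ZCZ asserts that, under Assumps. 1–3 and with $\lambda\asymp\sigma\sqrt{\log N/N}$,
$$R(T)=O\Big(T_0+G\,(T-T_0)\,\mathrm{polylog}(T)/\sqrt N\Big).\tag{3}$$

**Theorem 1 (Counterexample).** *For all large $T$, there is a family of two-armed instances with standard Gaussian noise, together with a fixed initial estimator and $\mathcal S_1^{(i)}=[p]$, such that:*

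1. *Assumps. 1–3 hold with absolute constants, and $G\le5\log T$ for every $N\le T/4$;*
2. *every policy has $R(T)\ge T/8$ on some instance of the family.*

*For $N=\lceil T^{2/3}\rceil$, Eqn. (3) would give $R(T)=\tilde O(T^{2/3})$ on the whole family. Hence Eqn. (3) is false.*

A few large eigenvalues keep $M_i$ small, while a constant share of the signal lies in too many directions to be learned. The example also works with the ridgeless (RDL) initial estimator used by ZCZ (Remark 4).

One might try to repair Eqn. (3) by adding a noise term to $G$, or by enlarging $\tilde H_i$. Neither suffices.

**Proposition 1 (Failure with an Exact Initial Estimator).** *Let $N=\lceil T^{2/3}\rceil$ and $T$ be large. There is a two-armed instance, with $\mathcal S_1^{(i)}=\mathcal S_0^{(i)}$, that satisfies Assump. 1 with absolute constants and has $\tilde H_i\le2$ and $M_i\le2\log T$. On this instance, HOPE has $R(T)\ge cT$ for all initial estimators satisfying Assump. 2, including $\hat\theta^{(i)}=\theta^{(i)}$.*

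Thus Eqn. (3) remains false with $\max_iM_i(1+\sqrt N d_i)$ in place of $G$.

### 4.2 The Corrected Guarantee

Let $s_i$ be the rank of $\Sigma_i$, and let $\kappa_i$ be the ratio of its largest to its least positive eigenvalue. Define
$$\omega_i=\frac{\kappa_i-1}{2\sqrt{\kappa_i}},\qquad G_i^\star=(1+\omega_i)\sqrt{s_i}\,\big(1+\omega_i\sqrt N\,d_i\big),\qquad G^\star=\max_iG_i^\star.$$
Like $G$, this parameter is determined by the instance and the first half of the exploration data.

**Theorem 2 (General Regret Bound).** *Under Assumps. 1(A), 2 and 3, the regret of HOPE satisfies*
$$R(T)\le C\Big(T_0\sqrt{\log K}+\mathbb E[G^\star]\,(T-T_0)\,\frac{\log(NK)}{\sqrt N}\Big).$$

The factor $\sqrt{\log K}$ is necessary: with independent arms, each exploration round loses that much up to a constant. If Assumps. 2 and 3 fail with probability $\pi_0$, the same proof applies with an additional term $C\pi_0T\sqrt{\log K}$.

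**Remark 2 (Comparison with Eqn. (3)).** We have $1+\omega_i\le\sqrt{\kappa_i}$ and $M_i^2\ge\operatorname{tr}\Sigma_i/\|\Sigma_i\|_2\ge s_i/\kappa_i$. Therefore
$$G_i^\star\le\kappa_iM_i\big(1+\omega_i\sqrt N d_i\big).$$
The exploitation term of Eqn. (3) is thus correct whenever $\kappa_i$ and $(1+\omega_i\sqrt Nd_i)/(\tilde H_id_i)$ are at most $\mathrm{polylog}(T)$ for all arms.

### 4.3 Scenario 1: Sparse Parameters and Isotropic Contexts

If the selected blocks are multiples of the identity, then $\omega_i=0$ and the error of the initial estimator drops out.

**Proposition 2 (Isotropic Contexts).** *In the setting of Thm. 2, suppose that $\omega_i(1+\sqrt Nd_i)=O(1)$ for all arms. With $N\asymp K^{-2/3}s_0^{1/3}T^{2/3}$,*
$$R(T)=O\big(K^{1/3}s_0^{1/3}T^{2/3}\log T\big).$$

This is the rate stated in Proposition 1 of ZCZ, with no dependence on $p$. It covers the identity covariance of their first experimental scenario.

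### 4.4 Scenario 2: Sparse Parameters and Well-Conditioned Contexts

**Proposition 3 (Well-Conditioned Contexts).** *In the setting of Thm. 2, suppose that $\kappa_i=O(1)$ and that the initial estimators attain the usual Lasso rate $d_i=O(\sqrt{s_0\log p/N})$. With $N\asymp K^{-2/3}(s_0^2\log p)^{1/3}T^{2/3}$,*
$$R(T)=O\big(K^{1/3}(s_0^2\log p)^{1/3}T^{2/3}\log T\big).$$

This exceeds the rate stated by ZCZ by a factor $(s_0\log p)^{1/3}$.

## 5 Conclusions

The general regret bound stated for HOPE does not follow from its assumptions. A bound of the same form holds in terms of the rank and conditioning of the selected covariance block. Its proof also explains why PWE works there: the target direction $z$ has a Gaussian component outside the nuisance space, and on that component the program behaves as least squares.

## A Related Works

**High-dimensional linear contextual bandits.** The closest work is ZCZ, from which the model, the algorithm and the assumptions are taken. We know of no other regret analysis of HOPE. The passage from prediction error to regret in App. B is the usual explore-then-commit argument, as in ZCZ, Hao et al. (2020) and Komiyama and Imaizumi (2023). The lower bound in Thm. 1 uses the standard device of averaging over a uniformly random parameter. Bradic et al. (2022) give related impossibility results for non-sparse regression.

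**High-dimensional linear regression.** PWE is due to Zhao, Zhou and Liu (2024), and we use it as described by ZCZ. We make no claim about its original asymptotic theory under that paper's own hypotheses. Our proof combines three known ideas:

- The Lasso residual is a projection onto a polyhedron (Tibshirani and Taylor, 2012, Lemma 3).
- Eliminating $\ell_1$-penalized orthonormal coordinates produces Huber's loss (see Donoho and Montanari, 2013; Dalalyan and Thompson, 2019). Locating an estimator through a monotone score is classical (Huber, 1964).
- Regressing one design direction on the others is standard in debiasing (Zhang and Zhang, 2014). So is freezing its coefficient at the true value to obtain independence (Javanmard and Montanari, 2018).

## B Theoretical Results and Proofs

### B.1 The General Regret Bound

Thm. 2 rests on the following prediction bound, which is proved in App. C.

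**Proposition 4 (Prediction Error).** *Under the assumptions of Thm. 2, fix an arm $i$ and a round $t>T_0$, and condition on the first $NK$ rounds. If $G_i^\star\sqrt{L/N}\le c$ for a sufficiently small $c$, then with probability at least $1-C/(NK)$,*
$$|\hat\mu_t^{(i)}-\mu_t^{(i)}|\le C\,G_i^\star L/\sqrt N.$$

*Proof of Theorem 2.* The regret of round $t$ is at most $\Delta_t=2\max_i|\mu_t^{(i)}|$. Each $\mu_t^{(i)}$ is a centered Gaussian with variance at most $c_2$, so a union bound gives $\mathbb E\Delta_t^2\le C\log K$. Exploration therefore costs at most $CT_0\sqrt{\log K}$.

Now condition on the first $NK$ rounds and let $t>T_0$. If $G^\star\sqrt{L/N}>c$, then $\mathbb E\Delta_t\le C\sqrt L\le CG^\star L/\sqrt N$. Otherwise the bound of Prop. 4 holds for all arms outside an event of probability $C/N$. The greedy choice loses at most twice the largest estimation error. By Cauchy–Schwarz on the exceptional event, the expected regret of the round is at most
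$$CG^\star L/\sqrt N+C\sqrt{(\log K)/N}.$$
Since $G^\star\ge1$, the first term absorbs the second. Sum over $t$ and take expectations. ∎

### B.2 Scenarios 1 and 2

*Proof of Propositions 2 and 3.* Assump. 3 gives $s_i\le C_1s_0$. Hence $G^\star=O(\sqrt{s_0})$ in Prop. 2 and $G^\star=O(s_0\sqrt{\log p})$ in Prop. 3. Substitute the stated $N$ into Thm. 2 and use $L\le\log T$. ∎

## C Proof of Proposition 4

We drop the arm and round indices. Let $\Pi$ be the Euclidean projection onto the polyhedron
$$\mathcal C=\{q\in\mathbb R^N:\|\Gamma^\top q\|_\infty\le\lambda/2\},$$
and let $\rho=\bar y-\hat\alpha z-\Gamma\hat\xi$ be the residual of (1). The optimality conditions in $\xi$ give $\rho\in\mathcal C$ and
$$\langle\Gamma\hat\xi,\rho\rangle=\tfrac\lambda2\|\hat\xi\|_1\ge\langle\Gamma\hat\xi,q\rangle\qquad\text{for all }q\in\mathcal C.$$
This inequality characterizes $\rho$ as the projection of $\rho+\Gamma\hat\xi$. Together with optimality in $\alpha'$, we obtain
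$$\rho=\Pi(\bar y-\hat\alpha z),\qquad |z^\top\rho|\le\lambda/2,\qquad \hat\alpha\,z^\top\rho=\lambda|\hat\alpha|/2.\tag{4}$$

Let $V$ be the column space of $XQ$, and let the subscript $\perp$ denote projection onto $V^\perp$. The vectors $\zeta$ and $v$ lie in $V$. Each $u_j$ lies in $V$ or in $V^\perp$, according to whether its eigenvalue is positive or zero.

We need two deterministic lemmas. The first bounds the estimation error through $\Pi(\zeta+e)$, which is the residual at the true $\alpha$. The second shows that this residual is close to the noise.

**Lemma 1.** *Let $h$ be a positive multiple of $z$, and define $a$ by $(\hat\alpha-\alpha)z=ah$. If $|u_j^\top e|+\sigma|u_j^\top h|\le\lambda/2$ for all $u_j\in V^\perp$, then*
$$\|h_\perp\|^2\min\{|a|,\sigma\}\le\tfrac\lambda2\|h\|+|h^\top\Pi(\zeta+e)|.$$

**Lemma 2.** *Let $U$ be spanned by $v$ and those $u_j$ with $|u_j^\top v|>1/2$, so that $\dim U\le4$. Let $e'$ be the projection of $e$ onto $U^\perp$. If $|u_j^\top e'|\le\lambda/4$ for all $j$, then*
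$$\|\Pi(\zeta+e)-e\|\le\|\zeta-\hat\zeta\|+2\|e-e'\|+\lambda/2.$$

*Proof of Proposition 4.* Write $\Sigma$ for the selected block. The context $x$ and the rows of $X$ lie in its range. After passing to orthonormal coordinates on that range, we may assume that $\Sigma$ is an invertible $s\times s$ matrix.

Put $\delta=2\sqrt{L/N}$, so that $4\sigma\delta\le\lambda\le C\delta$. Since $G_i^\star\ge\sqrt s$, the hypothesis gives $sL\le c^2N$. In particular, $s\le N/2$ and $\delta\le1$. Assumps. 1(A) and 2 give $d\le C$.

*Step 1. Splitting off an independent Gaussian.* Let $\ell^2=x^\top\Sigma^{-1}x\sim\chi^2_s$, and define
$$h=\frac{\ell\,Xx}{\sqrt N\|x\|^2}=f+g,\qquad f=\frac{X\gamma}{\sqrt N},\qquad g=\frac{X\Sigma^{-1}x}{\ell\sqrt N},\qquad \gamma=\frac{\ell x}{\|x\|^2}-\frac{\Sigma^{-1}x}{\ell}.$$
For this $h$, the number $a$ in Lemma 1 equals $(\hat\mu-\mu)/\ell$. Since $x^\top\gamma=0$, we have $f\in V$ and hence $h_\perp=g_\perp$.

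Given $x$, the vector $g$ is $\mathcal N(0,I/N)$. It is independent of $XQ$, because each of its entries has covariance proportional to $Q\Sigma\Sigma^{-1}x=0$ with the corresponding row of $XQ$.

The Kantorovich inequality states that $(x^\top\Sigma x)(x^\top\Sigma^{-1}x)\le\frac{(\kappa+1)^2}{4\kappa}\|x\|^4$. It gives
$$\gamma^\top\Sigma\gamma=\frac{\ell^2\,x^\top\Sigma x}{\|x\|^4}-1\le\omega^2.\tag{5}$$
Finally, the definition of $Q$ and Cauchy–Schwarz give
$$\zeta-\hat\zeta=\frac{X(\theta-\hat\theta)}{\sqrt N}-\frac{x^\top(\theta-\hat\theta)}{\ell}\,h,\qquad |x^\top(\theta-\hat\theta)|\le\ell d.\tag{6}$$

*Step 2. Concentration.* Write $w=\Pi(\zeta+e)-e$. We use three groups of tail bounds.

(i) We have $\dim V^\perp\ge N/2$. By chi-square tail bounds and (5), outside probability $e^{-L}+Ce^{-N/C}$,
$$\ell\le C\sqrt{sL},\qquad \|g\|\le2,\qquad \|g_\perp\|^2\ge\tfrac14,\qquad \|f\|\le2\omega,\qquad \|X(\theta-\hat\theta)\|\le2d\sqrt N.$$
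Then $\|h\|\le2(1+\omega)$, and (6) gives $\|\zeta-\hat\zeta\|\le4(1+\omega)d$.

(ii) If a vector $b$ is determined by $(x,X)$, then $|b^\top e|\le\sigma\delta\|b\|\le\frac\lambda4\|b\|$ outside probability $2e^{-2L}$. Apply this to $h$, to each $u_j$, to the projection of each $u_j$ onto $U^\perp$, and to an orthonormal basis of $U$. This yields
$$|h^\top e|\le\tfrac\lambda4\|h\|,\qquad |u_j^\top e|\le\tfrac\lambda4,\qquad |u_j^\top e'|\le\tfrac\lambda4,\qquad \|e-e'\|\le\tfrac\lambda2.$$

(iii) If $b$ is determined by $(x,XQ,e)$, then $|b^\top g|\le\delta\|b\|$ outside probability $2e^{-2L}$. This applies to each $u_j$. The vector $w$ is determined by $(x,XQ,e)$ and the index $m$, so we apply the bound to all $N$ of its possible values. This yields
$$|u_j^\top g|\le\delta,\qquad |w^\top g|\le\delta\|w\|.$$

Since $L\le c^2N$ with $c$ small, the total failure probability is at most $Ce^{-L}+CNe^{-2L}\le C/(NK)$.

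*Step 3. Conclusion.* On these events, Lemma 2 gives $\|w\|\le4(1+\omega)d+\frac32\lambda$. Lemma 1 also applies, because $u_j^\top h=u_j^\top g$ for $u_j\in V^\perp$. Expanding $h^\top\Pi(\zeta+e)=h^\top e+f^\top w+g^\top w$, we get
$$\tfrac14\min\{|a|,\sigma\}\le\tfrac34\lambda\|h\|+(2\omega+\delta)\|w\|\le C(1+\omega)(\delta+\omega d)\le C\delta\,G_i^\star/\sqrt s.$$
The last step uses $\delta\sqrt N\ge1$. For small $c$, the right side is below $\sigma/4$, so the minimum equals $|a|$. Hence $|\hat\mu-\mu|=\ell|a|\le CG_i^\star L/\sqrt N$. ∎

### C.1 Proof of Lemma 1

Let $\varphi(\tau)=h^\top\Pi(\zeta+e-\tau h)$. By (4), $|\varphi(a)|\le\frac\lambda2\|h\|$.

Every column of $\Gamma$ lies in $V$ or in $V^\perp$. Thus $\mathcal C$ is the product of $\mathcal C\cap V$ and $\mathcal C\cap V^\perp$, and $\Pi$ acts on the two components separately. Accordingly, $\varphi=\varphi_V+\varphi_\perp$. Both terms are nonincreasing, because projection onto a closed convex set is a monotone map.

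For $|\tau|\le\sigma$, the hypothesis places $e_\perp-\tau h_\perp$ in $\mathcal C$. On that interval, therefore, $\varphi_\perp(\tau)=h_\perp^\top e-\tau\|h_\perp\|^2$. It follows that
$$|\varphi(a)-\varphi(0)|\ge\|h_\perp\|^2\min\{|a|,\sigma\},$$
and the triangle inequality finishes the proof. ∎

### C.2 Proof of Lemma 2

Let $q=\min\{\|\hat\zeta\|,\lambda/2\}\,v+e'$. A column of $\Gamma$ lying in $U$ is orthogonal to $e'$, so its inner product with $q$ is at most $\lambda/2$ in absolute value. Any other column is some $u_j$ with $|u_j^\top v|\le1/2$, and then $|u_j^\top q|\le\lambda/4+\lambda/4$. Hence $q\in\mathcal C$.

The difference $\hat\zeta+e'-q=(\|\hat\zeta\|-\lambda/2)_+\,v$ is either zero or an outward normal to the constraint $v^\top q\le\lambda/2$, which is then active. Thus $\Pi(\hat\zeta+e')=q$. Since $\Pi$ is nonexpansive,
$$\|\Pi(\zeta+e)-q\|\le\|\zeta-\hat\zeta\|+\|e-e'\|.$$
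Combine this with $\|q-e\|\le\lambda/2+\|e-e'\|$. ∎

**Remark 3 (Ill-Conditioned Blocks).** The condition number enters only through (5). If $M_i\ge4\sqrt L$, then Thm. 2 also holds with $\omega_i$ replaced by $10L\sqrt{s_i}/M_i$. To see this, use Lemma 1 of Laurent and Massart (2000). For weights $b_j\ge0$ and independent standard normals $Z_j$, it gives
$$-2\|b\|_2\sqrt L\le\sum_jb_j(Z_j^2-1)\le2\|b\|_2\sqrt L+2\|b\|_\infty L$$
outside probability $2e^{-L}$. Hence $\|x\|^2\ge\frac12\operatorname{tr}\Sigma$, $x^\top\Sigma x\le5L\|\Sigma\|_F^2$ and $\ell^2\le5Ls$ outside probability $6e^{-L}$. These bounds imply (5) with the new $\omega$.

## D Proofs of the Counterexamples

Throughout this section, $r=\lceil\log^2T\rceil$, the noise is standard Gaussian, and the two arms have independent contexts.

### D.1 Proof of Theorem 1

Let $p=T^2$. Give both arms
$$\Sigma=\operatorname{diag}\Big(\frac pr I_r,\ I_{p-r}\Big),\qquad \theta=\Big(\frac2{\sqrt p}\mathbf 1_r,\ \vartheta\Big),\qquad \hat\theta=\Big(\frac2{\sqrt p}\mathbf 1_r,\ 0\Big).$$
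The family is indexed by the unit vectors $\vartheta\in\mathbb R^{p-r}$ with no zero coordinate. Neither $\hat\theta$ nor $\mathcal S_1=[p]$ depends on $\vartheta$, so HOPE with these inputs is a single policy for the whole family.

*Step 1. Checking the assumptions.* We have
$$\|\theta\|\le2,\qquad \theta^\top\Sigma\theta=5,\qquad \|\Sigma\|_2=\frac pr\le\frac p{\log T},\qquad \frac{\|\Sigma\|_F}{\|\Sigma\|_2}>\sqrt r\ge\log T.$$
So Assump. 1 holds with $c_1=c_2=5$ and $c_3=c_4=1$. Assump. 2 holds because $\hat\theta^\top\Sigma\hat\theta=4$. Assump. 3 holds because $\mathcal S_0=\mathcal S_1=[p]$.

Next, $d=1$. Since $\operatorname{tr}\Sigma=2p-r$ and $\|\Sigma\|_F\ge p/\sqrt r$, we have $M\le2\sqrt r$. By (2), $\tilde H\le1+N\sqrt{2/p}\le2$. Therefore $G\le4\sqrt r\le5\log T$.

*Step 2. Bounding the reward of any policy.* Draw $\vartheta$ uniformly from the unit sphere, and fix a round $t$. Call the last $p-r$ coordinates of a context its tail. Let $\vartheta_t$ be the projection of $\vartheta$ onto the span of the tails of all earlier contexts of both arms. This span is independent of $\vartheta$ and has dimension at most $2T$. Hence $\mathbb E\|\vartheta_t\|^2\le2T/(p-r)$.

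Condition on $\vartheta_t$, the contexts up to round $t$, the earlier noise and the policy's internal randomness. These determine all earlier rewards, and hence the action $i(t)$. By reflection symmetry, $\vartheta-\vartheta_t$ has conditional mean zero. The expected reward of round $t$ is therefore unchanged when $\vartheta$ is replaced by $\vartheta_t$.

After this replacement, and given $\vartheta_t$, the two mean rewards are independent $\mathcal N(0,4+\|\vartheta_t\|^2)$ variables. The maximum of two independent $\mathcal N(0,\nu)$ variables has mean $\sqrt{\nu/\pi}$. By Jensen's inequality, the expected regret of round $t$ is at least
$$\frac{\sqrt5-\sqrt{4+2T/(p-r)}}{\sqrt\pi}.$$
As $T\to\infty$, this tends to $(\sqrt5-2)/\sqrt\pi>0.133$. Summing over $t$, the regret averaged over $\vartheta$ exceeds $T/8$. Almost every $\vartheta$ has no zero coordinate, so some instance of the family has regret at least $T/8$. ∎

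**Remark 4 (The RDL Initial Estimator).** The fixed $\hat\theta$ can be replaced by the minimum-norm interpolator of either half of the data, with $N=\lceil T^{2/3}\rceil$. Write that half as
$$X=[\sqrt{p/r}\,W,\ F],\qquad y=W\beta+\eta,\qquad \eta=F\vartheta+\varepsilon,$$
where $W$ and $F$ are standard Gaussian matrices and $\|\beta\|=2$. Put $D=p(FF^\top)^{-1}$. Since $r\ll N\ll p$, both $\|D-I\|_2$ and $\|W^\top W/N-I\|_2$ tend to zero in probability.

The first $r$ coordinates of the interpolator are $\sqrt{r/p}\,\hat\beta$, where $\hat\beta$ minimizes $r\|b\|^2+(y-Wb)^\top D(y-Wb)$. As $W$ is independent of $(D,\eta)$,
$$\hat\beta-\beta=(W^\top DW+rI)^{-1}(W^\top D\eta-r\beta)=O_P(\sqrt{r/N}).$$
Comparison with $b=\beta$ shows that the tail of the interpolator has squared norm at most $(4r+\eta^\top D\eta)/p=o_P(1)$. Thus $\hat\theta^\top\Sigma\hat\theta\to4$ and $d\to1$ in probability, uniformly in $\vartheta$. Assump. 2 and the bound $G\le5\log T$ then hold outside an event of probability $o(1)$. That event contributes only $o(T)$ to the regret, so the contradiction remains.

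### D.2 Proof of Proposition 1

The idea is to align $X\theta$ with one of the $u_j$, so that PWE attributes the whole signal to the nuisance.

Let $n$ be a large integer, to be chosen after $T$, and let $p=1+r+n^3$. Arm 1 has
$$\Sigma^{(1)}=\operatorname{diag}\big(1,\ nI_r,\ n^{-2}I_{n^3}\big),\qquad \theta^{(1)}=(1,0,\dots,0)+n^{-2}\mathbf 1_p.$$
Arm 2 has $\Sigma^{(2)}=I_p$ and a unit parameter vector with $r$ nonzero coordinates.

As $n\to\infty$, the norm and reward variance of $\theta^{(1)}$ tend to $1$. Moreover,
$$\|\Sigma^{(1)}\|_F/\|\Sigma^{(1)}\|_2>\sqrt r,\qquad M_1\to(r+1)/\sqrt r,\qquad M_2=\sqrt r,$$
and $\tilde H_i\to1$ by (2). So Assump. 1 and the stated bounds hold for large $n$. Steps 1 and 2 concern arm 1.

*Step 1. The signal is nearly a column of $\Gamma$.* Write
$$X=[g_0,\ \sqrt n\,W,\ n^{-1}F],\qquad x=(\eta_0,\ \sqrt n\,\eta,\ n^{-1}\phi),$$
where $g_0,W,F,\eta_0,\eta,\phi$ are independent and standard Gaussian. Let $P$ project onto the orthogonal complement of the columns of $W$. Keep $T$ and $(g_0,W,\eta_0,\eta)$ fixed, and let $n\to\infty$.

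The entries of $n^{-2}FF^\top-nI$, $n^{-2}F\phi$ and $n^{-2}\|\phi\|^2-n$ have fourth moments $O(n^{-2})$, so they tend to zero almost surely. Consequently,
$$Xx=nW\eta+\eta_0g_0+o(1),\qquad \|x\|^2=n(1+\|\eta\|^2)+O(1).$$
Substituting into $XQX^\top=XX^\top-(Xx)(Xx)^\top/\|x\|^2$ gives
$$XQX^\top-nI=nB+R_n,\qquad B=W\Big(I-\frac{\eta\eta^\top}{1+\|\eta\|^2}\Big)W^\top,$$
where $R_n=O(1)$ and $PR_nP\to Pg_0g_0^\top P$. The matrix $B$ is positive semidefinite, and its kernel is the range of $P$.

By Weyl's inequality, the $N-r$ smallest eigenvalues of $nB+R_n$ stay bounded. For such an eigenpair $(\psi,u_j)$, the identity $nBu_j=\psi u_j-R_nu_j$ gives
$$u_j-Pu_j\to0,\qquad PR_nu_j=\psi Pu_j.$$
Every subsequential limit of these $N-r$ eigenvectors is therefore an orthonormal eigenbasis of $Pg_0g_0^\top P$ on the range of $P$. Such a basis contains $\pm Pg_0/\|Pg_0\|$. Hence we can choose $u\in\{\pm u_1,\dots,\pm u_N\}$ with $u\to Pg_0/\|Pg_0\|$.

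Since $z\to W\eta/\|W\eta\|$, we have $u^\top z\to0$. On the other hand, $|u_m^\top z|\ge N^{-1/2}$. So $u$ is eventually, up to sign, a column of $\Gamma$. Also, $X\theta\to g_0$.

We can now fix $n$ so large that, with probability at least $1-1/T$, one of $\pm u$ is a column of $\Gamma$, $|u^\top z|\le1/2$, and
$$\frac{X\theta}{\sqrt N}=bu+w_0,\qquad b\ge0,\qquad \|w_0\|\le\frac{2\|(I-P)g_0\|}{\sqrt N},\qquad \frac{\|x\|^2}{\|Xx\|}\le\frac{2(1+\|\eta\|^2)}{\|W\eta\|}.\tag{7}$$
This choice does not involve the initial estimator. As $T\to\infty$, both upper bounds in (7) are $O_P(\sqrt{r/N})$.

*Step 2. PWE returns almost zero.* Let $e'$ be the projection of $e$ onto $\{u,v,z\}^\perp$. As in App. C, with probability $1-o(1)$ we have $\|e-e'\|\le\lambda/2$ and $|u_j^\top e'|\le\lambda/4$ for all $j$. Then $q=\frac\lambda2u+e'$ lies in $\mathcal C$, and (4) gives
$$0\le\langle\bar y-\hat\alpha z-\rho,\ \rho-q\rangle=b\langle u,\rho-q\rangle+\langle w_0+e-\rho,\ \rho-q\rangle-\hat\alpha\langle z,\rho-q\rangle.$$
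The three terms on the right are bounded as follows.

- The first is nonpositive, because $u^\top\rho\le\lambda/2=u^\top q$.
- The second is at most $\frac14\|w_0+e-q\|^2$, by the inequality $\langle a_1,a_2\rangle\le\frac14\|a_1+a_2\|^2$.
- The third, including its sign, is at most $-\frac\lambda4|\hat\alpha|$, by (4) and $|z^\top q|\le\lambda/4$.

Therefore $|\hat\alpha|\le(\|w_0\|+\lambda)^2/\lambda=O_P(r/\sqrt N)$. By (1) and (7),
$$\hat\mu_t^{(1)}=O_P\big(r^{3/2}/\sqrt N\big)=o_P(1).$$

*Step 3. Linear regret.* Arm 2 has $G_2^\star=\sqrt r$, so Prop. 4 gives $\hat\mu_t^{(2)}-\mu_t^{(2)}=o_P(1)$. The event
$$\{\mu_t^{(1)}\ge2,\ \ \tfrac12\le\mu_t^{(2)}\le1\}$$
has probability bounded away from zero. On this event, except with probability $o(1)$, HOPE plays arm 2 and loses at least $1$. Summing over the $T-T_0=(1-o(1))T$ exploitation rounds gives $R(T)\ge cT$. ∎

## E Limitations and Future Work

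- *Scope of the correction.* Thm. 2 uses the conventions of Remark 1. It is informative only when the selected blocks have rank well below $N$, so it gives nothing for full-rank covariances with $\mathcal S_1^{(i)}=[p]$. Both counterexamples lie in that regime.
- *The scenario-specific rates.* ZCZ derive their Propositions 1–5 from the prediction bound behind Eqn. (3), which Thm. 1 also refutes. We recover the rate of their Proposition 1 under the hypotheses of Prop. 2. The remaining cases are neither proved nor refuted here.
- *Sharpness.* We do not claim that the dependence of $G^\star$ on $\kappa_i$ and $d_i$ is optimal. In particular, it is left open whether the factor $(s_0\log p)^{1/3}$ lost in Prop. 3 can be removed.
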